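\documentclass[english]{amsart}
\usepackage{babel}
\usepackage{amsmath,amsthm,amssymb,esint}
\usepackage[colorlinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lp}{\mathcal{L}^{+}}
\newcommand{\Lm}{\mathcal{L}^{-}}

\title[Sharp sample size for Pucci-type operators]{The sharp sample size for Pucci-type operators on random data clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many sample points are needed by the Pucci-type extremal operators that control tug-of-war on a random data cloud in $\R^N$. For $n$ points and step size $\epsilon$, the solutions converge to the expected continuum limit when $n\epsilon^{\max\{N+2,\,3N/2\}}\to\infty$, and this threshold is sharp. At the threshold they converge to the solution of a different fully nonlinear equation, which we identify in every dimension. Just below it, the nonlinearity disappears if $N\ge5$, while for $N\le3$ the uniform bound and the Krylov--Safonov estimate both fail.
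\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
In this paper, we consider the Pucci-type dynamic programming equation
\begin{align}\label{dpp}\begin{split}
u(x)=\;&\frac{\alpha}{2}\max_{Z_i\in B_{\Lambda\epsilon}(x)}\ \max_{Z_j\in B_{\tau\epsilon^2}(2x-Z_i)}[u(Z_i)+u(Z_j)]\\
&+\frac{\beta}{\operatorname{card}(\X\cap B_\epsilon(x))}\sum_{Z_i\in B_\epsilon(x)}u(Z_i)-\epsilon^2f(x)
\end{split}\end{align}
on a cloud $\X=\{Z_1,\dots,Z_n\}$ of independent random points in a domain of $\R^N$. With probability $\alpha$, a controller selects two data points that are almost symmetric about the current position, and a fair coin decides which of them is visited. With probability $\beta=1-\alpha$, the position moves to a random neighbor. We ask how large $n$ must be, in terms of $\epsilon$, for \eqref{dpp} to approximate the intended PDE, and what it approximates otherwise.

Equations of this kind grew out of the tug-of-war games of \cite{PSSW,PS}. On random geometric graphs, Calder \cite{Cal} obtained the continuum limit of the game-theoretic $p$-Laplacian with smooth weights, assuming $n\epsilon^{\max\{N+4,3N/2\}}\gg\log n$. Deshayes, Frevenza, Miranda and Rossi \cite{DFMR} recently gave a sufficient condition for a graph game to converge to the convex envelope. Conditions that come from Taylor expansion need not be necessary. For example, solutions of the graph infinity Laplace equation converge down to the connectivity scale \cite{BCR}, far below the scale of pointwise consistency.

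The works closest to ours are those of Arroyo, Blanc and Parviainen \cite{ABP} and of Han and Liu \cite{HL}. The extremal operators behind \eqref{dpp} were introduced in \cite{ABP}, together with a uniform bound, a Krylov--Safonov estimate and a continuum limit. In \cite{HL}, the tug-of-war operator is placed between the two extremal operators, which yields compactness of the game values. The convergence results of both papers assume a growth condition of the form
\begin{equation}\label{old}
n\epsilon^{3N+4+(N+2)a}\gtrsim\log n,\qquad a>0.
\end{equation}
To our knowledge, no necessary condition has been given.

We show that the correct exponent for \eqref{dpp} is $\max\{N+2,3N/2\}$, with no logarithm. Two mechanisms are responsible. First, the controller needs a rich supply of pairs, and a typical point has about $n^2\epsilon^{3N}$ of them. Second, the sample average carries a random drift of size $(n\epsilon^{N+2})^{-1/2}$, familiar from the graph Laplacian \cite{HAL}. Although this drift is centered, it does not average out, because the controller steers towards the places where it is favorable. The two scales meet in dimension four.

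Our proof replaces pointwise consistency by consistency in $L^N$ for corrected test functions. Correctors of this type come from homogenization theory \cite{Eva,CSW}, where concentration inequalities have also been applied to them \cite{AL}. Here the cell problem couples a Gaussian field with a max-type recursion on a Galton--Watson tree, in the sense of \cite{AB}. We conclude with a discrete Alexandrov--Bakelman--Pucci estimate in the spirit of \cite{KT} and \cite[Theorem 5.1]{ABP}, proved directly on the cloud and for unbounded drift.

\subsection{Notation and main results}
Let $\Omega\subset\R^N$, $N\ge1$, be a bounded domain with the uniform exterior ball condition. The points $Z_i$ are i.i.d.\ with a Lipschitz density $\phi:\overline\Omega\to[\phi_0,\phi_1]$, where $\phi_0>0$. We fix $\alpha\in(0,1)$, $\beta=1-\alpha$ and $\Lambda,\tau\ge1$. Let $\mathcal O$ be the set of data points within distance $\epsilon$ of $\partial\Omega$, and put $\X^\circ=\X\setminus\mathcal O$. We write $Au(x)$ for the mean of $u$ over $\X\cap B_\epsilon(x)$. The set of \emph{pairs} at $x\in\X$ is
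\[
\mathcal P(x)=\{(y,y')\in\X^2:\ |y-x|<\Lambda\epsilon,\ |y+y'-2x|<\tau\epsilon^2\}.
\]
It always contains $(x,x)$. The extremal operators are
\[
\Lp u(x)=\frac{\alpha}{2\epsilon^2}\max_{(y,y')\in\mathcal P(x)}[u(y)+u(y')-2u(x)]+\frac{\beta}{\epsilon^2}(Au-u)(x)
\]
and $\Lm u=-\Lp(-u)$. Thus an empty inner ball in \eqref{dpp} contributes nothing to the maximum. Note that $\Lp$ is subadditive and positively homogeneous. For $f,g\in C(\overline\Omega)$, let $u_n$ solve
\begin{equation}\label{dir}
\Lp u_n=f\ \text{ in }\X^\circ,\qquad u_n=g\ \text{ in }\mathcal O .
\end{equation}
All limits are taken along a sequence of pairs $(n,\epsilon)$ with $\epsilon\to0$, and ``w.h.p.'' means with probability tending to one. In all the regimes below, $u_n$ exists and is unique w.h.p.

Put $\Delta_\phi u=\phi^{-2}\operatorname{div}(\phi^2\nabla u)$. On very dense clouds, $\Lp$ approximates
\[
F_0[u]=\frac\alpha2\big(\Lambda^2\lambda_{\max}(\nabla^2u)_++\tau|\nabla u|\big)+\frac{\beta}{2(N+2)}\Delta_\phi u
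\]
(cf.\ \cite[Section 10]{ABP}). By a solution of a continuum problem we mean a function in $C(\overline\Omega)\cap W^{2,N}_{\rm loc}(\Omega)$ that satisfies the equation a.e.

\begin{theorem}\label{sharp}
Suppose that
\begin{equation}\label{new}
n\epsilon^{\max\{N+2,\,3N/2\}}\to\infty .
\end{equation}
Then, for all $f,g\in C(\overline\Omega)$, we have $\max_\X|u_n-u|\to0$ in probability, where $F_0[u]=f$ in $\Omega$ and $u=g$ on $\partial\Omega$. Conversely, if this conclusion holds and $\liminf n\epsilon^{\min\{N+2,\,3N/2\}}>0$, then \eqref{new} holds.
\end{theorem}

In dimension three, for instance, the exponent $13+5a$ of \eqref{old} becomes $5$. To describe what happens when \eqref{new} fails, set $\omega_N=|B_1|$ and
\[
m=n\epsilon^N,\qquad \sigma_n=(n\epsilon^{N+2})^{-1/2},\qquad \kappa_n=\tfrac12\omega_N^2(\Lambda\tau)^Nn^2\epsilon^{3N}.
\]
Condition \eqref{new} says that $\sigma_n\to0$ and $\kappa_n\to\infty$. Let $W$ be white noise on $\R^N$, and put
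\[
\zeta(x)=\frac1{\omega_N}\int_{B_1(x)}(y-x)\,W(dy),\qquad A_0v(x)=\fint_{B_1(x)}v .
\]

\begin{definition}\label{defH}
Let $M$ be a symmetric matrix, $q,s\in\R^N$ and $\kappa\in[0,\infty]$. Put $h(z,\xi)=\frac12(\langle Mz,z\rangle+q\cdot\xi)$. For a continuous function $v$ of at most quadratic growth, define random functions by $w_0=v$ and
\begin{equation}\label{tree}
w_{k+1}(x)=\beta v(x)+\alpha\max\Big\{v(x),\ \max_{j\le J}\Big[h(z_j,\xi_j)+\frac{w_k^{j,+}(x+z_j)+w_k^{j,-}(x-z_j)}2\Big]\Big\}.
\end{equation}
Here $J$ is Poisson with mean $\kappa$, the marks $(z_j,\xi_j)$ are uniform on $B_\Lambda\times B_\tau$, the $w_k^{j,\pm}$ are copies of $w_k$, and all of these are independent. If $\kappa=\infty$, the inner maximum is replaced by the supremum over $B_\Lambda\times B_\tau$, and $w_k$ is deterministic. Let $\G v=\lim_k\E w_k$. For $\delta\in(0,1)$, let $v^\delta$ be the solution of at most quadratic growth of
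\begin{equation}\label{cell}
(1+\delta)v^\delta=s\cdot\zeta+A_0\G v^\delta .
\end{equation}
The \emph{effective operator} is $H_\kappa(M,q,s)=\beta\lim_{\delta\to0}\delta\,\E v^\delta(0)$.
\end{definition}

This definition is justified in Section \ref{eff}.

\begin{theorem}\label{limits}
Suppose that $\sigma_n\to\sigma\in[0,\infty]$ and $\kappa_n\to\kappa\in[0,\infty]$.
\par(1) Let $\sigma<\infty$. Then $\max_\X|u_n-u|\to0$ in probability, where $u=g$ on $\partial\Omega$ and
\[
F[u]:=H_{\kappa\phi^2}\big(\nabla^2u,\nabla u,\sigma\phi^{-1/2}\nabla u\big)+\frac{\beta}{2(N+2)}\Delta_\phi u=f\quad\text{in }\Omega .
\]
\par(2) Let $\sigma=\infty$ and $\kappa>0$. If $f<0$ on $\overline\Omega$, then for every compact $K\subset\Omega$ there is $c>0$ such that w.h.p.
\[
\min_{\X\cap K}u_n\ge e^{c\sigma_n}.
\]
\par(3) Let $\sigma=\infty$ and $\kappa>0$, and choose coordinates with $B_{3d}(0)\subset\Omega$. There are random functions $v_n:\X\to[-1,1]$ that satisfy $\Lm v_n\le0\le\Lp v_n$ in $\X\cap B_{d/2}(0)$ w.h.p., and that converge in probability to $\pm1$, locally uniformly in the two tangent balls $B_d(\pm de_1)$.
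\end{theorem}

Since $\kappa_n\sigma_n^4$ is a constant multiple of $\epsilon^{N-4}$, the picture depends on the dimension.
\begin{itemize}
\item For $N\ge5$ and $n\asymp\epsilon^{-3N/2}$, we have $\sigma=0$. The effective operator is then $H_\kappa(M,q,0)=\beta\E\chi$, where $\chi$ is the bounded solution of
\begin{equation}\label{rde}
\chi\overset{\rm law}=\alpha\max\Big\{0,\ \max_{j\le J}\Big[h(z_j,\xi_j)+\frac{\chi^{j,+}+\chi^{j,-}}2\Big]\Big\}.
\end{equation}
For $\epsilon^{-N-2}\ll n\ll\epsilon^{-3N/2}$, the limit equation is linear.
\item For $N\le3$ and $n\asymp\epsilon^{-N-2}$, we have $\kappa=\infty$ and only the Gaussian field remains. For $\epsilon^{-3N/2}\lesssim n\ll\epsilon^{-N-2}$, parts (2) and (3) show that the uniform bound and the H\"older estimate of \cite{ABP} cannot be extended to this range.
\item For $N=4$ and $n\asymp\epsilon^{-6}$, the tree and the field are both present.
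\end{itemize}
We do not treat the sparser regime $(\sigma,\kappa)=(\infty,0)$. Also, our negative results concern the extremal operators, and hence the method of \cite{HL}. They do not assert that the tug-of-war values diverge.

In Section 2, we construct the effective operator and prove consistency. Section 3 contains the proofs of the two theorems.

\section{Consistency}
From now on, $\sigma_n\to\sigma$ and $\kappa_n\to\kappa$ with $(\sigma,\kappa)\ne(\infty,0)$. In particular, $m\ge c\epsilon^{-1/2}$. We take $\epsilon$ so small that pairs at $x$ lie in $B_{2\Lambda\epsilon}(x)$. Constants never depend on $n$ or $\epsilon$, and they depend on $\delta$ only when this is indicated. The \emph{drift} at $x\in\X^\circ$ is
\[
b(x)=\frac{1}{\epsilon^2\operatorname{card}(\X\cap B_\epsilon(x))}\sum_{Z_i\in B_\epsilon(x)}(Z_i-x).
\]
We put $b=0$ on $\mathcal O$. Always $|b|\le1/\epsilon$.

We shall correct a test function $\varphi$ near points $x_n\to x_0\in\Omega$ in two situations.
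\begin{itemize}
\item[(A)] $\sigma<\infty$, the function $\varphi\in C^2(\R^N)$ is fixed, and $x_n=x_0$ is a point of differentiability of $\phi$. We set $(M,q,s)=(\nabla^2\varphi,\nabla\varphi,\sigma\phi^{-1/2}\nabla\varphi)(x_0)$ and $c_*=\Delta_\phi\varphi(x_0)/(2N+4)$.
\item[(B)] $\sigma=\infty$ and $\varphi(x)=r\,\nu\cdot x$, where $\nu$ is a fixed unit vector and $r\sigma_n\to1$. We set $(M,q,s)=(0,0,\phi(x_0)^{-1/2}\nu)$ and $c_*=0$.
\end{itemize}
Let $h_n(x,y,y')=(\varphi(y)+\varphi(y')-2\varphi(x))/(2\epsilon^2)$. Let $\psi_n=\epsilon^{-2}(A\varphi-\varphi)$ on $\X^\circ$ and $\psi_n=0$ on $\mathcal O$. In both situations, Taylor's formula gives
\begin{equation}\label{taylor}
|h_n|\le C\ \text{ on pairs},\qquad |\psi_n|\le C\Big(1+\frac{|b|}{1+\sigma_n}\Big).
\end{equation}
For $\delta\in(0,1)$, consider the following system on $\X$:
\begin{equation}\label{sys}
v=\frac{\psi_n+Aw}{1+\delta},\qquad
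w(x)=\beta v(x)+\alpha\max_{\mathcal P(x)}\Big[h_n(x,y,y')+\frac{w(y)+w(y')}2\Big].
\end{equation}
The right-hand sides form a contraction for the norm $\max\{(1+\delta/2)\|v\|_\infty,\|w\|_\infty\}$, with a constant $\theta=\theta(\delta)<1$. Hence there is a unique solution. One iteration only uses values within distance $2\Lambda\epsilon$. Therefore, if $\tilde v$ is obtained by replacing $\psi_n$ with $\tilde\psi$, then
\begin{equation}\label{local}
|v(x)-\tilde v(x)|\le C_\delta\sum_{k\ge1}\theta^k\max_{\X\cap B_{2\Lambda k\epsilon}(x)}|\psi_n-\tilde\psi| .
\end{equation}
The second equation of \eqref{sys} alone determines $w$ from $v$, and we write $w=\G_nv$. The corrected test function is $\varphi_n=\varphi+\epsilon^2w$. Substitution gives
\begin{equation}\label{ident}
\Lp\varphi_n=(w-\beta v)-\alpha w+\beta(\psi_n+Aw-w)=\beta\delta v\quad\text{in }\X^\circ .
\end{equation}

The goal of this section is the following consistency result.

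\begin{lemma}\label{key}
In situations (A) and (B):
\par(a) $\max_\X|\varphi_n-\varphi|\le C_\delta\,\epsilon/(1+\sigma_n)$;
\par(b) $\E\max_{\X^\circ\cap B_\epsilon(x)}|\Lp\varphi_n|^k\le C_{k,\delta}$ for all $x\in\Omega$ and $k\ge1$;
\par(c) $\displaystyle\limsup\ \E\max_{\X\cap B_\epsilon(x_n)}\big|\Lp\varphi_n-H_{\kappa\phi(x_0)^2}(M,q,s)-\beta c_*\big|^N\le C|s|^N\delta^{N/5}$.
\end{lemma}

We first study the effective operator, and then the two parts of $\Lp$ separately.

\subsection{The effective operator}\label{eff}
We can realize all the $w_k$ of \eqref{tree} on one marked Galton--Watson tree, in which every vertex has a Poisson number of pairs of children. Then $|w_{k+1}(x)-w_k(x)|\le C\alpha^k(1+|x|+k)^2$. So $\G v$ is well defined, continuous and of at most quadratic growth. The operator $\G$ is monotone, commutes with translations and with adding constants, and satisfies $\G v\ge v$.

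Let $\mathcal N$ be the set of probability measures $\mu$ on $\R^N$ with mean zero and $\mu(|y|>k\Lambda)\le\alpha^k$ for all integers $k\ge0$. Put
\[
\K v(x)=\sup_{\mu\in\mathcal N}\int v(x+y)\,\mu(dy).
\]
The point mass at $0$ lies in $\mathcal N$. So does its mixture, with weights $\beta,\alpha/2,\alpha/2$, with two members of $\mathcal N$ translated by $z$ and $-z$, where $|z|\le\Lambda$. Induction in \eqref{tree} therefore gives
\begin{equation}\label{dom}
\G v-\G v'\le\K(v-v').
\end{equation}
For small $c>0$, the weight $\varrho=1+c\delta|x|^2$ satisfies $A_0\K\varrho\le(1+\delta/2)\varrho$. Hence the equation $(1+\delta)v=\psi+A_0\G v$ is uniquely solvable by iteration in the norm $\|v\|_\varrho=\sup|v|/\varrho$, and
\begin{equation}\label{stab}
\|v-v'\|_\varrho\le2\delta^{-1}\|\psi-\psi'\|_\varrho .
\end{equation}
The Gaussian field $\zeta$ is stationary and $\E|\zeta(x)-\zeta(y)|^2\le C|x-y|$. So it has a continuous version, and $\sup_{B_1}|\zeta|$ has all moments. Thus $v^\delta$ is a well-defined stationary field. We write $a_\delta=\delta\,\E v^\delta(0)$.

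\begin{lemma}\label{conc}
The limit in Definition \ref{defH} exists. For every $k\ge1$,
\[
\Big\|\sup_{B_1}|\beta\delta v^\delta-H_\kappa(M,q,s)|\Big\|_{L^k}\le C_k|s|\delta^{1/5},
\]
where $C_k$ does not depend on $M$, $q$, $s$ or $\kappa$.
\end{lemma}

\begin{proof}
We first construct a barrier. Let $\lambda=c\sqrt\delta$ with $c$ small, and let $E(x)=e^{-\lambda|x_1|}$. Both $\K$ and $A_0$ multiply $e^{\pm\lambda x_1}$ by at most $1+C\lambda^2$, and $E$ is the minimum of these two functions. Near the kink, averaging gains a term of order $\lambda$. Hence
\[
\K E\le(1+C\lambda^2)E,\qquad A_0E\le(1+C\lambda^2)E-c'\lambda\mathbf 1_{\{|x_1|\le1/2\}},
\]
and so $(1+\delta)E-A_0\K E\ge c'\lambda\mathbf 1_{\{|x_1|\le1/2\}}$.

Now shift $W$ by a function $\eta\in L^2(\R^N)$. On the slab $\{|x_1-j|\le1/2\}$, $j\in\mathbb Z$, the field $\zeta$ changes by at most $C\eta_j$, where $\eta_j=\|\eta\|_{L^2(\{|y_1-j|<2\})}$. By \eqref{dom}, the subadditivity of $\K$, and induction along the iteration that defines $v^\delta$, the function $v^\delta$ changes by at most
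\[
C|s|\lambda^{-1}\sum_j\eta_jE(x-je_1)\le C|s|\lambda^{-3/2}\|\eta\|_{L^2}=C|s|\delta^{-3/4}\|\eta\|_{L^2}.
\]
The last bound then holds for $\G v^\delta$ as well.

By Gaussian concentration \cite[Section 4.5]{Bog}, a measurable functional $X$ with $|X(W+\eta)-X(W)|\le L\|\eta\|_{L^2}$ satisfies $\|X-\E X\|_{L^k}\le C_kL$. We apply this to $\G v^\delta(y)$ for each $y$. The centered field $\bar v=v^\delta-\E v^\delta$ satisfies $(1+\delta)\bar v=s\cdot\zeta+A_0(\G v^\delta-\E\G v^\delta)$. Since $\sup_{B_1}|A_0w|\le C\int_{B_2}|w|$, we obtain
\begin{equation}\label{fluct}
\Big\|\sup_{B_1}|\bar v|\Big\|_{L^k}\le C_k|s|\delta^{-3/4}.
\end{equation}
Cover $\R^N$ by unit balls and sum the $k$-th powers with $k=10N$. This gives $\E\|\bar v\|_\varrho\le C|s|\delta^{-3/4-N/(2k)}=C|s|\delta^{-4/5}$.

Let $\delta'\in[\delta/2,\delta]$. The field $\tilde v=\bar v+a_\delta/\delta'$ solves
\[
(1+\delta')\tilde v=s\cdot\zeta+(\delta'-\delta)\bar v+A_0\G\tilde v .
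\]
By \eqref{stab}, $|a_\delta-a_{\delta'}|\le\delta'\,\E|\tilde v(0)-v^{\delta'}(0)|\le C|s|\delta^{1/5}$. Summing over dyadic scales, we see that $a_\delta$ converges at the rate $|s|\delta^{1/5}$. Together with \eqref{fluct}, this proves the lemma.
\end{proof}

Let $h^*=\sup h=\frac12(\Lambda^2\lambda_{\max}(M)_++\tau|q|)$. Part (4) of the next lemma says that the controller turns centered noise into a positive gain.

\begin{lemma}\label{props}
The effective operator has the following properties.
\par(1) $H_\kappa$ is convex, positively homogeneous and Lipschitz in $(M,q,s)$, uniformly in $\kappa$. It is nondecreasing in $M$ and continuous in $\kappa\in[0,\infty)$.
\par(2) $H_\infty(M,q,0)=\alpha h^*$ and $0\le H_\kappa(M,q,0)\le(1-e^{-\kappa})\alpha h^*$.
\par(3) $H_\infty(M,q,s)=\frac\alpha2\tau|q|+H_\infty(M,0,s)$.
\par(4) $H_\kappa(0,0,s)\ge c(1-e^{-\kappa})|s|$ for some $c>0$.
\end{lemma}

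\begin{proof}
(1) By induction in \eqref{tree}, $\G v$ is convex and positively homogeneous in $(M,q,v)$, and nondecreasing in $M$ and $\kappa$. These properties pass to $v^\delta$ and $H_\kappa$. In particular $H_\kappa\le H_\infty\le C(|M|+|q|+|s|)$, and subadditivity gives the Lipschitz bound. As $\kappa'\to\kappa<\infty$, the two trees can be coupled to agree up to any fixed depth w.h.p. So the two versions of $\G v$ differ by $o(1)(1+\|v\|_\varrho)$ in the norm $\|\cdot\|_\varrho$. By \eqref{stab}, $a_\delta$ is continuous in $\kappa$, and it converges uniformly by Lemma \ref{conc}.

(2) If $s=0$, then $v^\delta$ is the constant $\G0/\delta$. Hence $H_\kappa=\beta\E\chi$, where $\chi=\lim_kw_k$ for $v=0$. If $\kappa=\infty$, then $\chi=\alpha h^*/\beta$. Otherwise $\chi$ solves \eqref{rde}, lies in $[0,\alpha h^*/\beta]$, and vanishes when $J=0$.

(3) For $\kappa=\infty$, the function $w=\G v\ge v$ solves
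\[
w(x)=\beta v(x)+\alpha\sup_{z,\xi}\big[h(z,\xi)+\tfrac12(w(x+z)+w(x-z))\big].
\]
So $q$ only adds the constant $\alpha\tau|q|/(2\beta)$ to $\G v$.

(4) Let $\kappa>0$, $v=v^\delta$ and $D_zv(x)=\frac12(v(x+z)+v(x-z))-v(x)$. We use $w_k\ge v$ and keep only the first pair in \eqref{tree}, or a uniformly chosen one if $\kappa=\infty$. This gives
\[
\G v-v\ge\alpha(1-e^{-\kappa})\fint_{B_\Lambda}(D_zv)_+\,dz .
\]
Taking expectations in \eqref{cell} shows that $\E(\G v-v)=a_\delta$. By stationarity $\E D_zv=0$, so $\E|D_zv|=2\E(D_zv)_+$. Since $A_0v-v=\fint_{B_1}D_zv\,dz$, it follows that
\[
\E|A_0v-v|\le\frac{2\Lambda^Na_\delta}{\alpha(1-e^{-\kappa})}.
\]
Finally, \eqref{cell} reads $s\cdot\zeta=\delta v-A_0(\G v-v)-(A_0v-v)$. Hence
\[
\E|s\cdot\zeta|\le\E|\delta v-a_\delta|+2a_\delta+\frac{2\Lambda^Na_\delta}{\alpha(1-e^{-\kappa})}.
\]
The left side is a positive multiple of $|s|$. Let $\delta\to0$ and use \eqref{fluct}.
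\end{proof}

\subsection{Consistency of the averaging part}
In the rest of this section, we identify $x$ with $y=(x-x_n)/\epsilon$. The symbol $o(1)$ denotes a function on $\X$ whose maximum modulus over $\{|y|\le R\}$ tends to zero in probability for each $R$.

\begin{lemma}\label{avg}
For all $x\in\Omega$ and $k\ge1$,
\begin{equation}\label{bmom}
\Big\|\max_{\X\cap B_\epsilon(x)}|b|\Big\|_{L^k}\le C_k(1+\sigma_n).
\end{equation}
In situations (A) and (B), each cloud can be coupled with a copy of $\zeta$ so that $\psi_n=s\cdot\zeta(y)+c_*+o(1)$.
\end{lemma}

\begin{proof}
Tile $\R^N$ by cubes $Q$ of diameter $\epsilon/8$. Let $\mathcal E$ be the event that every cube contains at most $Cm$ data points and every cube inside $\Omega$ contains at least $cm$. For suitable constants, Chernoff's bound gives $\mathbb P(\mathcal E^c)\le C\epsilon^{-N}e^{-cm}$, which is smaller than any power of $\epsilon$.

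Let $p_x(Z)=\epsilon^{-1}(Z-x)\mathbf 1_{B_\epsilon(x)}(Z)$ and $S(x)=m^{-1/2}\sum_i(p_x(Z_i)-\E p_x(Z_i))$. On $\X^\circ$ we have
\begin{equation}\label{bsplit}
b(x)=\frac{m}{\operatorname{card}(\X\cap B_\epsilon(x))}\Big(\sigma_nS(x)+\frac1\epsilon\int_{B_1}z\,\phi(x+\epsilon z)\,dz\Big).
\end{equation}
The last term is bounded because $\phi$ is Lipschitz.

The components of the $p_x$ are products of affine functions and indicators of balls. As $x$ ranges over a ball of radius $R\epsilon$, they form a class with polynomial uniform covering numbers, whose envelope $\bar p$ is the indicator of a ball of radius $(R+1)\epsilon$. For such a class, the maximal inequality \cite[Theorem 2.14.1]{VW} gives
\[
\big\|\sup_x|S(x)|\big\|_{L^k}\le C_km^{-1/2}\Big\|\Big(\sum_i\bar p(Z_i)^2\Big)^{1/2}\Big\|_{L^k}\le C_{k,R}.
\]
This proves \eqref{bmom} on $\mathcal E$. On $\mathcal E^c$ we use $|b|\le1/\epsilon$.

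The summands of $y\mapsto S(x_n+\epsilon y)$ are $O(m^{-1/2})$, its increments have variance at most $C|y-y'|$, and its covariance converges to that of $\omega_N\phi(x_0)^{1/2}\zeta$. Together with the covering bound, these are the hypotheses of the functional central limit theorem \cite[Theorem 2.11.22]{VW}. So the process converges in law, locally uniformly. Since the limit is continuous, there is a coupling with $S=\omega_N\phi(x_0)^{1/2}\zeta+o(1)$.

The same maximal inequality shows that $m^{-1}\operatorname{card}(\X\cap B_\epsilon(x))=\omega_N\phi(x_0)+o(1)$. It also shows that the mean of $\epsilon^{-2}(Z_i-x)^{\otimes2}$ over $\X\cap B_\epsilon(x)$ is $I/(N+2)+o(1)$. In situation (A), the last term of \eqref{bsplit} is $\omega_N\nabla\phi(x_0)/(N+2)+o(1)$, and Taylor's formula gives the claim. In situation (B), $\psi_n=r\,\nu\cdot b$, and that term is negligible because $r\to0$.
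\end{proof}

\subsection{Consistency of the extremal part}
We use the Poisson limit theorem of Silverman and Brown \cite{SB}. Let $I_n$ be symmetric $\{0,1\}$-valued kernels such that $\binom n2\E I_n(Z_1,Z_2)\to\mu<\infty$ and $n^3\,\E[I_n(Z_1,Z_2)I_n(Z_1,Z_3)]\to0$. Then $\sum_{i<j}I_n(Z_i,Z_j)$ converges in law to a Poisson variable with mean $\mu$.

Below, $\G$ is the operator with parameters $M$, $q$ and $\bar\kappa=\kappa\phi(x_0)^2$.

\begin{lemma}\label{ext}
For every fixed bounded continuous function $v$ of the variable $y$, we have $A\G_nv=A_0\G v+o(1)$.
\end{lemma}

\begin{proof}
A pair $(Z,Z')$ at $x$ has the mark $(z,\xi)=(\epsilon^{-1}(Z-x),\epsilon^{-2}(Z+Z'-2x))$. By Taylor's formula, $h_n-h(z,\xi)\to0$ locally uniformly in $y$. Solving for the trivial pair $(x,x)$, we see that $w=\G_nv$ satisfies
\[
w(x)=\beta v(x)+\alpha\max\Big\{v(x),\ \max_{\mathcal P(x)\setminus\{(x,x)\}}\Big[h_n+\frac{w(Z)+w(Z')}2\Big]\Big\}.
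\]
Let $w_{n,k}$ be the $k$-th iterate of this recursion, started from $v$. Then $|w_{n,k}-\G_nv|\le C\alpha^k$ and $|\E w_k-\G v|\le C\alpha^k$. We claim the following for a.e.\ $(y_1,y_2)$:
\begin{quote}
conditionally on $Z_i=x_n+\epsilon y_i$ for $i=1,2$, the variables $w_{n,k}(Z_1)$ and $w_{n,k}(Z_2)$ converge jointly in law to independent copies of $w_k(y_1)$ and $w_k(y_2)$.
\end{quote}
Given the claim, the first two moments show that
\[
\frac1m\sum_{Z_i\in x_n+\epsilon D}w_{n,k}(Z_i)\to\phi(x_0)\int_D\E w_k
\]
in probability for every cube $D$. The summands are bounded, and unit balls can be approximated uniformly by unions of small cubes. Hence $Aw_{n,k}=A_0\E w_k+o(1)$, and the lemma follows as $k\to\infty$.

\emph{The claim for $\kappa<\infty$.} Explore the nontrivial pairs from $Z_1$ and $Z_2$ down to depth $k$. We count $(Z,Z')$ and $(Z',Z)$ as one pair, and we order and orient the pairs at random. Fix a forest of depth at most $k$ with two roots, having $J_a$ pairs at each vertex $a$ of depth less than $k$. Let $L$ be the number of these vertices.

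The position of a vertex is that of its root plus a signed sum of the marks $z$ along the path to it. Comparing coefficients, we see that an identity $y'+y''=2y$ between positions, not all equal, holds for all roots and marks only when $y',y''$ are a pair of children of $y$. So for a.e.\ roots and marks, the vertices are distinct and form no additional pairs among themselves when $n$ is large.

A mark element $dz\,d\xi$ corresponds to the volume $\epsilon^{3N}dz\,d\xi$ for $(Z,Z')$. The expected number of copies of the forest with the prescribed order and orientation therefore has a density in the marks that converges to
\[
\prod_a\frac1{J_a!}\Big(\frac{\bar\kappa}{|B_\Lambda||B_\tau|}\Big)^{J_a}.
\]
Condition on such a copy. An additional pair that involves exactly one of the remaining data points occurs with probability $O(n\epsilon^{2N})=O(\kappa_n/m)\to0$. To pairs made of two remaining points we apply the Poisson limit theorem. Their mean number at the $L$ vertices tends to $L\bar\kappa$, and the second quantity in that theorem is $O(n^3\epsilon^{5N})\to0$. So the copy is the entire explored forest with probability tending to $e^{-L\bar\kappa}$.

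The product of the two limits is the density of two independent marked Galton--Watson trees. It has total mass one, so Fatou's lemma gives convergence in total variation. The claim follows from the continuity of $v$ and $h$.

\emph{The claim for $\kappa=\infty$.} Now $w_k$ is deterministic and continuous, and induction gives $w_{n,k}\le w_k+o(1)$. For the lower bound, keep only the first $n'$ data points, where $n'$ is chosen so that $\kappa_{n'}$, with the same $\epsilon$, tends to a finite $\kappa'$. This can only decrease $w_{n,k}$, and the first case applies. It remains to note that the tree value converges in probability to the deterministic one as $\kappa'\to\infty$. This follows by induction on $k$. Indeed, w.h.p.\ some pair has its mark in a prescribed open set of nearly optimal marks, and the two subtrees of the first such pair are independent of that choice.
\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
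By the contraction property and \eqref{taylor}, $\|w\|_\infty\le C_\delta(1+\|\psi_n\|_\infty)$. Since $|b|\le1/\epsilon$ and $\epsilon\sigma_n=m^{-1/2}\to0$, this gives (a). Part (b) follows from \eqref{ident}, \eqref{local} with $\tilde\psi=0$, \eqref{taylor} and \eqref{bmom}.

For (c), use the coupling of Lemma \ref{avg}. The solution of $(1+\delta)V=s\cdot\zeta+c_*+A_0\G V$ is $V=v^\delta+c_*/\delta$. We show that the solution of \eqref{sys} satisfies $v=V+o(1)$.

Multiply $\psi_n$ and $s\cdot\zeta+c_*$ by a continuous compactly supported cutoff that equals one for $|y|\le R$. By \eqref{local}, \eqref{bmom} and \eqref{stab}, the resulting changes of $v$ and $V$ on a fixed ball tend to zero in probability as $R\to\infty$, uniformly in $n$. After this cutoff, the iterations
\[
v\mapsto\frac{\psi_n+A\G_nv}{1+\delta},\qquad V\mapsto\frac{s\cdot\zeta+c_*+A_0\G V}{1+\delta},
\]
started from zero, converge geometrically in the supremum norm, with tight bounds. So it suffices to compare a fixed number of iterates.

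On uniformly bounded families of functions, the operators $A\G_n$ and $A_0\G$ are equicontinuous for local uniform convergence, by the finite-depth approximation above. Each continuum iterate has a law that does not depend on $n$. Up to an event of small probability, it therefore lies in a uniformly bounded family that is compact for local uniform convergence. Taking a finite net, we see that Lemma \ref{ext} applies to this random iterate too. Induction gives $v=V+o(1)$.

By \eqref{ident}, $\Lp\varphi_n=\beta\delta v^\delta+\beta c_*+o(1)$. Part (b) provides uniform integrability, and Lemma \ref{conc} gives (c).
\end{proof}

\section{Proof of Theorems \ref{sharp} and \ref{limits}}
Three statements remain to be proved.
\\\textbf{(R.1)} If $\sigma<\infty$, then $u_n$ converges to the solution of $F[u]=f$.
\\\textbf{(R.2)} If $\sigma=\infty$ and $\kappa>0$, then parts (2) and (3) of Theorem \ref{limits} hold.
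\\\textbf{(R.3)} The operators $F$ and $F_0$ have the same solutions only if $(\sigma,\kappa)=(0,\infty)$.

We work on the event $\mathcal E$ from the proof of Lemma \ref{avg}, with the same cubes $Q$. On $\mathcal E$, every point of $\X^\circ$ is joined to $\mathcal O$ by steps of length less than $\epsilon$. If $u=u'$ on $\mathcal O$, the right-hand sides of \eqref{dpp} for $u$ and $u'$ differ by at most $\alpha\|u-u'\|_\infty+\beta A|u-u'|$. Hence some iterate of \eqref{dpp} is a strict contraction, and \eqref{dir} has a unique solution. The same holds if $\Lp$ is replaced by $\Lm$ at some points, or if values are prescribed on a larger set.

\subsection{Convergence}
For $U\subset\X^\circ$, let $\partial U$ be the set of points of $\X\setminus U$ within distance $2\Lambda\epsilon$ of $U$. Put
\[
\|e\|_U=\Big(\sum_{Q\cap U\ne\emptyset}\epsilon^N\max_{Q\cap U}|e|^N\Big)^{1/N}.
\]

\begin{lemma}\label{abp}
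On $\mathcal E$, if $e\ge0$ and $\Lp w\ge-e$ in $U$, then
\[
\max_Uw\le\max_{\partial U}w+C\operatorname{diam}(U\cup\partial U)\,\exp\big(C\|1+|b|\|_U^N\big)\,\|e\|_U .
\]
\end{lemma}

\begin{proof}
Let $R=(\max_Uw-\max_{\partial U}w)/(2\operatorname{diam}(U\cup\partial U))$, and assume $R>0$. For $|q|\le R$, the maximum of $w(x)-q\cdot x$ over $U\cup\partial U$ is attained in $U$. Let $S_Q$ be the compact set of those $q\in\overline B_R$ for which it is attained in $Q\cap U$.

Take $q,q'\in S_Q$ with $q\neq q'$, and let $x,x'\in Q\cap U$ be corresponding maximum points. The function $\ell(y)=w(x)+q\cdot(y-x)-w(y)$ is nonnegative on $U\cup\partial U$. Hence
\[
-e(x)\le\Lp w(x)\le\tfrac\alpha2\tau|q|+\beta\,q\cdot b(x)-\beta\epsilon^{-2}A\ell(x).
\]
The maximality of $x'$ gives $\ell(y)\ge\ell(x')+(q-q')\cdot(y-x')$. So $\ell\ge\epsilon|q-q'|/4$ on the ball of radius $\epsilon/4$ centered at $x'+\frac\epsilon2\frac{q-q'}{|q-q'|}$. This ball lies in $B_\epsilon(x)$ and contains a fixed fraction of its data points. Therefore
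\[
|q-q'|\le C\epsilon\big(e(x)+(1+|b(x)|)|q|\big).
\]
Choose $q\in S_Q$ of least norm. For $t>0$ we get
\[
\int_{S_Q}\frac{dq'}{|q'|^N+t^N}\le C\epsilon^N\Big(t^{-N}\max_{Q\cap U}e^N+\max_{Q\cap U}(1+|b|)^N\Big).
\]
The sets $S_Q$ cover $B_R$. For $t>\|e\|_U$, summation over $Q$ yields
\[
\log(1+R^N/t^N)\le C\big(1+\|1+|b|\|_U^N\big).
\]
Letting $t\downarrow\|e\|_U$ completes the proof.
\end{proof}

We also need the solvability of convex equations, which follows from the $W^{2,p}$ theory of \cite{Caf,CCKS,Swi}.

\begin{lemma}\label{pde}
Let $F(M,q,x)$ be uniformly elliptic and Borel in $x$. Suppose that it is convex, positively homogeneous and uniformly Lipschitz in $(M,q)$, and that $F(M,0,x)$ is continuous for $x\in\overline\Omega$. For $f\in L^\infty(\Omega)$ and $g\in C(\overline\Omega)$, the problem $F[u]=f$ in $\Omega$, $u=g$ on $\partial\Omega$, has a unique solution in $C(\overline\Omega)\cap W^{2,N}_{\rm loc}(\Omega)$. Solutions with the same boundary values satisfy $\|u-u'\|_\infty\le C\|f-f'\|_{L^N}$.
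\end{lemma}

By Lemma \ref{props}(1), this applies to the operator $F$ of Theorem \ref{limits}.

\begin{proof}[Proof of (R.1)]
Let $\varphi\in C^2(\R^N)$ and
\[
D_n(x)=\max_{y\in\X^\circ\cap B_\epsilon(x)}|\Lp\varphi_n(y)-F[\varphi](x)|,
\]
with $D_n(x)=0$ if the set is empty. Since $\phi$ is differentiable a.e., parts (b) and (c) of Lemma \ref{key} give $\limsup\E\|D_n\|_{L^N(\Omega)}^N\le C\delta^{N/5}$.

Let $U\subset\X^\circ$, and let $\Omega'\subset\Omega$ contain all the cubes that meet $U$. By subadditivity, $\Lp(\pm(u_n-\varphi_n))\ge-(\Lp\varphi_n-f)_\pm$. By the uniform continuity of $f$,
\[
\|(\Lp\varphi_n-f)_\pm\|_U\le C\|(F[\varphi]-f)_\pm\|_{L^N(\Omega')}+C\|D_n\|_{L^N(\Omega)}+o(1).
\]
The variables $\Theta_n=C\exp(C\|1+|b|\|_{\X^\circ}^N)$ are tight by \eqref{bmom}, and they do not depend on $\varphi$ or $\delta$. We apply Lemmas \ref{abp} and \ref{key}(a). Since $\delta$ is arbitrary, we obtain
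\begin{equation}\label{comp}
\max_U\pm(u_n-\varphi)\le\max_{\partial U}\pm(u_n-\varphi)+\Theta_n\|(F[\varphi]-f)_\pm\|_{L^N(\Omega')}+o(1),
\end{equation}
where $o(1)\to0$ in probability.

We first use \eqref{comp} near the boundary. Fix $\eta>0$ and $x_0\in\partial\Omega$. Take a ball $B_t(z)$ whose closure meets $\overline\Omega$ only at $x_0$. Let $\Psi\in C^2(\R^N)$ equal $t^{-\gamma}-|x-z|^{-\gamma}$ near $\overline\Omega$. For large $\gamma$, uniform ellipticity gives $F[\Psi]\le-c<0$ in $\Omega$, and thus $F[-\Psi]\ge c$. For large $L$, the functions $\varphi^\pm=g(x_0)\pm(\eta+L\Psi)$ therefore satisfy
\[
\varphi^-\le g\le\varphi^+\ \text{ on }\overline\Omega,\qquad F[\varphi^+]\le f\le F[\varphi^-]\ \text{ in }\Omega .
\]
By \eqref{comp} with $U=\X^\circ$, we have $\varphi^--o(1)\le u_n\le\varphi^++o(1)$. By the compactness of $\partial\Omega$, there is $d>0$ such that w.h.p.\ $|u_n-u|\le3\eta$ at all data points within distance $2d$ of $\partial\Omega$.

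Now let $U$ consist of the data points at distance more than $2d$ from $\partial\Omega$, and let $\Omega'=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>d\}$. By mollifying $u$, we find $\varphi$ with $|\varphi-u|\le\eta$ on $\Omega'$ and $\|F[\varphi]-f\|_{L^N(\Omega')}$ as small as we wish. By \eqref{comp} and the tightness of $\Theta_n$, we conclude that $\mathbb P(\max_\X|u_n-u|>6\eta)\to0$.
\end{proof}

\subsection{Loss of compactness}
In this subsection $\sigma=\infty$ and $\kappa>0$. We put $r=1/\sigma_n$. This is the length scale on which the drift is of order one. Note that $r\to0$ and $r/\epsilon=m^{1/2}\to\infty$. Since $n\le\epsilon^{-N-2}$ for large $n$, we also have $m\ge c\epsilon^{-N/2}\ge cn^{1/6}$.

\begin{lemma}\label{gain}
Let $K\subset\Omega$ be compact. There is $c_1>0$ such that the following holds w.h.p., simultaneously for all $u:\X\to\R$, $x_0\in\X\cap K$, $\iota\in\{0,1\}$ and $\Psi\in C^2(B_{2r}(x_0))$. If $\Lp u\le-\iota$ in $\X\cap B_r(x_0)$, and $u+\Psi$ attains its minimum over $\X\cap B_{2r}(x_0)$ at $x_0$, then
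\[
r^2\sup_{B_{2r}(x_0)}|\nabla^2\Psi|\ge c_1\big(r|\nabla\Psi(x_0)|+\iota r^2\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: estimates in every ball of radius $r$.} By Lemma \ref{props}(4), there is $c_0\in(0,1]$ with $H_{\kappa\phi(x)^2}(0,0,\phi(x)^{-1/2}\nu)\ge c_0$ for all $x$ and all unit vectors $\nu$. Fix $\nu$ and $\delta$. Let $\varphi_n$ be the corrected function of situation (B), and put $e=(c_0-\Lp\varphi_n)_+$. We claim that w.h.p., for all $x_0\in K$ and $U=\X\cap B_r(x_0)$,
\begin{equation}\label{meso}
\|e\|_U\le C\delta^{1/5}r,\qquad \|(1+r|b|)^2\|_U\le Cr .
\end{equation}
Let $X_Q$ be either $\max_{\X\cap Q}e^N$ or $\max_{\X\cap Q}(1+r|b|)^{2N}$. By Lemma \ref{key}(b) and \eqref{bmom}, these variables have bounded moments of all orders. For large $n$, their means are at most $C\delta^{N/5}$ and $C$, respectively, uniformly over the cubes near $K$. Indeed, Lemma \ref{key}(c) applies along every convergent sequence $x_n$.

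The same bounds hold if the sample size is replaced by a Poisson variable with mean $n$. This is because that size is $n+O(n^{2/3})$ outside an event of probability $Ce^{-cn^{1/3}}$, while $X_Q$ is always bounded by a power of $n$.

Consider the Poisson sample. Stopping the iteration of \eqref{sys} after $\lceil\log^2n\rceil$ steps changes $X_Q$ by a deterministic $o(1)$. After this change, $X_Q$ depends only on the points within distance $C\epsilon\log^2n$ of $Q$. The cubes then split into $O(\log^{2N}n)$ classes of independent variables. A ball of radius $2r$ meets about $m^{N/2}$ cubes. By the Marcinkiewicz--Zygmund inequality, the average of $X_Q-\E X_Q$ over these cubes has $L^k$ norm at most $C_{k,\delta}\,m^{-N/4}\log^{2N}n$. Taking $k$ large, we see that this average exceeds a given positive constant with probability $O(n^{-3})$.

There are $O(n)$ balls of radius $2r$ such that each $B_r(x_0)$ lies in one of them. Conditioning the sample size to equal $n$ multiplies probabilities by $O(\sqrt n)$. A union bound now proves \eqref{meso}.

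\emph{Step 2: a gain at the center.} Suppose that $\Lp u\le0$ in $U$ and $u(x)\ge r\,\nu\cdot(x-x_0)$ in $\X\cap B_{2r}(x_0)$. The function $P(x)=|x-x_0|^2$ satisfies $\Lp P\le C(1+r|b|)$ in $U$. For $\lambda>0$, let $w=\varphi_n-r\,\nu\cdot x_0-\lambda P-u$. By subadditivity,
\[
\Lp w\ge c_0-e-C\lambda(1+r|b|)\ge-e-C\lambda^2(1+r|b|)^2\quad\text{in }U.
\]
By Lemma \ref{key}(a), $|\varphi_n-\varphi|\le C_\delta\epsilon r=o(r^2)$. So $w\le-\lambda r^2+o(r^2)$ on $\partial U$. Moreover, \eqref{meso} implies $\|1+|b|\|_U\le C$. Lemma \ref{abp} now gives
\[
u(x_0)\ge\big(\lambda-C\lambda^2-C\delta^{1/5}-o(1)\big)r^2\ge\lambda r^2/2,
\]
provided that first $\lambda$ and then $\delta$ are fixed small enough. If instead $\Lp u\le-1$ in $U$ and $u\ge0$ in $\X\cap B_{2r}(x_0)$, the same argument with $w=-\lambda P-u$ gives $u(x_0)\ge\lambda r^2/2$.

\emph{Step 3: arbitrary slopes.} We require \eqref{meso} for all $\nu$ in a finite $\lambda/8$-net of the unit sphere. Let $u$ be as in the lemma. By Taylor's formula, $u(x)\ge a+q\cdot(x-x_0)$ in $\X\cap B_{2r}(x_0)$, where
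\[
q=-\nabla\Psi(x_0),\qquad a=u(x_0)-2r^2\sup_{B_{2r}(x_0)}|\nabla^2\Psi| .
\]
If $q\ne0$, Step 2 applies to $r(u-a)/|q|+\lambda r^2/4$ and the net direction closest to $q/|q|$. Thus $u(x_0)-a\ge\lambda r|q|/4$, which is also true for $q=0$. If $\iota=1$, Step 2 applies in addition to $u-a+2r|q|$, and gives $u(x_0)-a\ge\lambda r^2/2-2r|q|$. A suitable convex combination of the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of (R.2)]
For part (2), we may assume $f\le-1$ by homogeneity. Lemma \ref{abp} gives $u_n\ge\min g$. Choose $d>0$ with $K'=K+\overline B_d\subset\Omega$, and use Lemma \ref{gain} for $K'$. For $x_*\in\X\cap K$ and $\gamma\in(0,1)$, put
\[
\Psi(x)=r^2\cosh(\gamma|x-x_*|/r).
\]
At every point $x_0$ we have
\[
r^2\sup_{B_{2r}(x_0)}|\nabla^2\Psi|\le C\gamma^2\Psi(x_0),\qquad r|\nabla\Psi(x_0)|+r^2\ge\gamma\Psi(x_0).
\]
For small $\gamma$, Lemma \ref{gain} shows that the minimum of $u_n+\Psi$ over $\X$ is not attained in $K'$. Hence
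\[
u_n(x_*)+r^2\ge\min g+r^2\cosh(\gamma d\sigma_n),
\]
which proves part (2).

For part (3), set $v_n=\pm1$ on $\X\cap B_{d/2}(\pm de_1)$ and $v_n=0$ on $\mathcal O$. At the remaining points, solve $\Lp v_n=0$ where $x_1>0$ and $\Lm v_n=0$ where $x_1\le0$. Then $|v_n|\le1$. Both extremal inequalities hold in $B_{d/2}(0)$, since $\Lm\le\Lp$. Also, $\Lp v_n\le0$ at every point of $\X^\circ$ with $x_1>0$.

Fix $d'\in(d/2,d)$ and let $\Psi(x)=3\exp(\gamma(|x-de_1|-d')/r)$. If $\min_\X(v_n+\Psi)<1$, then the minimum is attained at a point $x_0$ with $d/2\le|x_0-de_1|<d'$. There $r|\nabla\Psi(x_0)|=\gamma\Psi(x_0)$, and $r^2\sup_{B_{2r}(x_0)}|\nabla^2\Psi|\le C\gamma^2\Psi(x_0)$ for large $n$. For small $\gamma$, this contradicts Lemma \ref{gain} with $\iota=0$. Thus $v_n\ge1-\Psi$ w.h.p. Since $d'$ is arbitrary, $v_n\to1$ locally uniformly in $B_d(de_1)$. The same argument applies to $-v_n$ in $B_d(-de_1)$.
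\end{proof}

This completes the proof of Theorem \ref{limits}.

\begin{remark}
Adding pairs can only increase $\Lp$ and the solution of \eqref{dir}. The blow-up therefore persists if each empty ball $B_{\tau\epsilon^2}(2x-Z_i)$ in \eqref{dpp} is replaced by the data point nearest to $2x-Z_i$.
\end{remark}

\subsection{Sharpness}

\begin{proof}[Proof of (R.3)]
Let $\sigma<\infty$ and $(\sigma,\kappa)\ne(0,\infty)$. If $\kappa<\infty$, take $\varphi(x)=|x-x_0|^2$ with $x_0\in\Omega$. By parts (1) and (2) of Lemma \ref{props}, $F[\varphi]<F_0[\varphi]$ a.e.\ near $x_0$. If $\kappa=\infty$, then $\sigma>0$, and we take $\varphi(x)=x_1$. By parts (3) and (4), $F[\varphi]>F_0[\varphi]$ a.e.

In either case, let $g=\varphi$ and choose $f_j\in C(\overline\Omega)$ converging to $F_0[\varphi]$ in $L^N(\Omega)$. By Lemma \ref{pde}, the solutions of $F_0[u]=f_j$ converge uniformly to $\varphi$. The solutions of $F[u]=f_j$ converge uniformly to the solution of $F[u]=F_0[\varphi]$, which is not $\varphi$. So the two Dirichlet problems have different solutions for some $f_j$.
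\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Under \eqref{new}, we have $(\sigma,\kappa)=(0,\infty)$. Then $F=F_0$ by Lemma \ref{props}(2), and (R.1) gives the convergence.

Conversely, suppose that \eqref{new} fails. Along a subsequence, $(\sigma_n,\kappa_n)$ converges to some $(\sigma,\kappa)\ne(0,\infty)$. The assumed lower bound on $n$ excludes $(\sigma,\kappa)=(\infty,0)$. If $\sigma<\infty$, then by (R.1) and (R.3) there are data $f,g$ for which $u_n$ has a different limit. If $\sigma=\infty$, then by (R.2) the solutions with $f=-1$ diverge.
\end{proof}

\end{document}
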